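# Short Proofs of the Comb and Multistar Inequalities for the Capacitated Location-Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the location-routing comb inequalities of Contardo, Cordeau and Gendron are valid for the capacitated location-routing problem with identical vehicles. Facilities are counted as vertices of negative demand, and a distinguished facility is deleted from its tooth when it is closed. One count then covers all teeth, and the facility capacity inequalities used in the original proof are not needed. We also obtain the location-routing generalized large multistar inequalities of the same authors, in their strengthened form, from a single balance of vehicle loads.

**Keywords.** Location-routing, comb inequalities, multistar inequalities.

## 1 Introduction

An instance of the *Capacitated Location-Routing Problem* (CLRP) has a finite set $I$ of facilities with capacities $b_i\ge 0$, a finite set $J$ of customers with demands $d_j\ge 0$, and an unlimited number of vehicles of capacity $Q>0$. A route leaves an open facility, visits one or more customers and returns to the same facility. A solution is feasible if it visits each customer once, delivers at most $Q$ on each route and delivers at most $b_i$ from each facility $i$. One seeks a feasible solution of least opening and travel cost.

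Belenguer et al. [2] gave a two-index formulation of the CLRP and several families of facility capacity inequalities. Contardo et al. [5] added three formulations and further cuts, including the location-routing comb inequalities (LRCOMB) and the location-routing generalized large multistar inequalities (LRGLM). Their report labels no result as a theorem. We take the validity of the LRCOMB [5, Proposition 3.5] as its main theorem. We also treat the validity of the LRGLM [5, Proposition 3.7], its other result with a long proof. The report also announces that its formulations dominate that of [2], but it contains no proof of this claim, which we discuss in Section 2.2.

Comb inequalities go back to Chvátal [4] and Grötschel and Padberg [8]. Versions for vehicle routing are due to Laporte and Nobert [10], Cornuéjols and Harche [6] and Lysgaard et al. [12]. Benavent and Martínez [3] studied combs with several uncapacitated depots. Like [5], we retain the classical idea of bounding three sets per tooth and then rounding. The cut form of a comb is also standard [12], and cuts with demands of both signs are familiar from pickup-and-delivery problems [9]. Deriving multistar inequalities from loads is an idea of Gouveia [7], developed by Letchford and Salazar-González [11] and applied to two other families in [5, Propositions 2.1 and 2.2]. Our use of both directions of a route is close to the two-commodity model of Baldacci et al. [1].

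The only earlier proofs of the two results that we know are those of [5]. Ours compare with them as follows.

i. The original proof for the LRCOMB starts from two families of strengthened facility capacity inequalities, whose validity is referred to [2]. It rewrites and relaxes them, and then estimates three types of teeth separately. We use one elementary lemma, proved here, and one estimate for all teeth. The parity assumptions of [5] can be dropped if the coefficients of the location variables are rounded.

ii. The original proof for the LRGLM uses a lemma with three cases, which again rests on the facility capacity inequalities. It then splits the outside customers into three classes and applies a chain of estimates. We use one load balance and no lemma. This also proves a strengthening that [5] states without proof.

Section 2 fixes the notation, Section 3 states the inequalities and Section 4 concludes. The proofs are in the Appendix and rely on no outside result.

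## 2 Mathematical Formulations

### 2.1 Two-index variables

Let $V=I\cup J$, and let $E$ consist of all pairs of vertices that include a customer. For $U\subseteq V$, we write $E(U)$ for the edges with both ends in $U$ and $\delta(U)$ for those with exactly one. For disjoint sets $U$ and $W$, we write $(U:W)$ for the edges between them.

Given a feasible solution, let $z_i$ be 1 if facility $i$ is open and 0 otherwise. Let $\bar x_e$ be the number of times edge $e$ is traversed, and put $\bar x(F)=\sum_{e\in F}\bar x_e$. In the variables of [2, 5], $\bar x_e=x_e+2y_e$ on edges at a facility and $\bar x_e=x_e$ on the others.

Orient each route arbitrarily, so that each traversal becomes an arc, and let $n(U)$ be the number of arcs entering $U$. Routes are closed, so equally many arcs leave $U$, and

$$\bar x(\delta(U))=2n(U). \tag{1}$$

A customer is the head of one arc, and a facility is the head of half of its incident arcs. Counting the arcs with head in $U$ therefore gives

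$$\bar x(E(U))+n(U)=|U\cap J|+\tfrac12\,\bar x(U\cap I:J). \tag{2}$$

Finally, for any $U\subseteq V$, define

$$d(U)=\sum_{j\in U\cap J}d_j,\qquad b(U)=\sum_{i\in U\cap I}b_i,\qquad r(U)=\left\lceil\frac{d(U)-b(U)}{Q}\right\rceil .$$

The integer $r(U)$ may be negative. For $S\subseteq J$ and $I'\subseteq I$, the quantities $r(S)$ and $r(S,I')$ of [5] are our $r(S)$ and $r(S\cup I')$.

### 2.2 The comparison of linear relaxations

The dominance announced in [5] holds by construction if the constraints of the two-index formulation (VF2) are added to the new formulations. Without added cuts it fails for the three-index formulation (VF3), as the following example shows. The example is not used later.

Take one facility of capacity 6 and opening cost 0, three customers of demand 1, and $Q=6$. Edges at the facility cost 1 and the others cost 0, so the objective is $\bar x(\delta(J))$. The relaxation of (VF2) contains the constraint $\bar x(\delta(J))\ge 2r(J)=2$.

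In (VF3), the location and assignment variables are forced to 1. What remains are the degree equations, the variable bounds, the constraints $x_{ij}+y_{ij}\le1$, and the unrounded cuts $\bar x(\delta(S))\ge 2d(S)/Q$ for $S\subseteq J$ with $|S|\ge2$. Set $y=0$, and set $x_e=1/3$ at the facility and $x_e=5/6$ between customers. Every customer has degree 2. The cuts have value $7/3$ for $|S|=2$ and 1 for $S=J$. This point is thus feasible for the relaxation of (VF3), and it costs $1<2$.

## 3 Valid Inequalities

An inequality is *valid* if every feasible solution satisfies it.

### 3.1 A capacity bound for arbitrary vertex sets

The next bound is a weak form of the facility capacity inequalities of [2, 5]. It is useful because it reads the same whether or not the set contains facilities.

**Lemma 3.1.** *Every feasible solution satisfies $n(U)\ge r(U)$ for all $U\subseteq V$.*

### 3.2 Location-routing comb inequalities

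Consider

i. a *handle* $H\subseteq J$;

ii. a family $\Pi$ of pairwise disjoint subsets of $V$, the *teeth*;

iii. a set $K\subseteq I$ of *effective* facilities, each lying in a tooth and no two in the same tooth.

For $T\subseteq V$, put $R(T)=r(T)+r(T\setminus H)+r(T\cap H)$. Define

$$\widehat r=\sum_{T\in\Pi}R(T\setminus K),\qquad \Lambda_i=R(T\setminus\{i\})-R(T)\quad (T\in\Pi,\ i\in K\cap T).$$

**Proposition 3.2.** *For all $H$, $\Pi$ and $K$ as in i–iii, every feasible solution satisfies*

$$\bar x(E(H))+\sum_{T\in\Pi}\Big(\bar x(E(T))-\tfrac12\,\bar x(T\cap I:J)\Big)-\sum_{i\in K}\left\lceil\frac{\Lambda_i}{2}\right\rceil z_i\ \le\ |H|+\sum_{T\in\Pi}|T\cap J|-\left\lceil\frac{\widehat r}{2}\right\rceil. \tag{3}$$

**Remark 1.** This contains Proposition 3.5 of [5] in full. The three cases of [5, (53)] are the values of $R(T\setminus K)$ for a tooth with an effective facility, a tooth with only other facilities, and a tooth with no facility. The constant in [5, (54)] is $\Lambda_i$, because the term $r(T\cap H)$ cancels. When every $\Lambda_i$ is even, as assumed there, (3) is exactly [5, (56)]. The further assumptions of [5], that $\widehat r$ is odd and that each tooth meets both $H$ and its complement, are not needed for validity.

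### 3.3 Location-routing generalized large multistar inequalities

Let $S\subseteq J$, $I'\subseteq I$ and $U=S\cup I'$. For $j\in J\setminus S$, put $\eta_j=\bar x(S:\{j\})+\frac12\bar x(I':\{j\})$.

**Proposition 3.3.** *For all such $S$ and $I'$, every feasible solution satisfies*

$$\bar x(S:V\setminus U)\ \ge\ \frac2Q\Big(d(S)-\sum_{i\in I'}b_iz_i+\sum_{j\in J\setminus S}d_j\eta_j\Big). \tag{4}$$

**Remark 2.** This is the LRGLM with the stronger right-hand side [5, (58)]. Since $b_iz_i\le b_i$, it implies [5, (57)], and hence Proposition 3.7 of [5].

## 4 Concluding Remarks

With facility capacities counted as negative demands, an LRCOMB without effective facilities is an ordinary capacitated comb inequality. Its location terms only record how the bound changes when a closed facility is deleted from a tooth. The LRGLM express the conservation of goods on a set of customers. Our results concern validity alone. We have not revisited the other cuts, the separation algorithms or the experiments of [5].

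## A Proofs of lemmas and propositions

**Proof of Lemma 3.1** The routes contained in $U$ start at facilities of $U$, so together they deliver at most $b(U)$. Any other route that serves a customer of $U$ has an arc entering $U$ and delivers at most $Q$. Hence $d(U)\le b(U)+Q\,n(U)$, and the claim follows because $n(U)$ is an integer. □

**Proof of Proposition 3.2** Put $N=n(H)+\sum_{T\in\Pi}n(T)$. By (2), applied to the handle and to each tooth, (3) is equivalent to

$$N+\sum_{i\in K}\lceil\Lambda_i/2\rceil\, z_i\ \ge\ \lceil\widehat r/2\rceil. \tag{5}$$

Let $C=\{i\in K:z_i=0\}$. No route visits $C$, so deleting its vertices from a set does not change $n$. Lemma 3.1 therefore gives, for every tooth $T$,

$$R(T\setminus C)\ \le\ n(T)+n(T\setminus H)+n(T\cap H)\ =\ 2n(T)+\bar x(T\cap H:T\setminus H).$$

The equality holds because an arc entering one of the two parts of $T$ comes either from outside $T$ or from the other part.

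The edge sets $(T\cap H:T\setminus H)$ are pairwise disjoint subsets of $\delta(H)$, so by (1) their total weight is at most $2n(H)$. Summing over the teeth,

$$\widehat r-\sum_{i\in K}\Lambda_iz_i\ =\ \sum_{T\in\Pi}R(T\setminus C)\ \le\ 2N.$$

Here the equality holds because returning an open effective facility $i$ to its tooth lowers $R$ by $\Lambda_i$. The left-hand side of (5) is thus at least $\widehat r/2$. It is an integer, so (5) follows. □

**Proof of Proposition 3.3** Drive every route twice, once in each direction, each time leaving the facility with exactly the demand of that route. For each edge $\{u,v\}$ there are then $\bar x_{uv}$ moves from $u$ to $v$ and as many from $v$ to $u$. Set $d_i=0$ for $i\in I$. The load on a move from $u$ to $v$ is at least $d_v$, which is about to be delivered, and at most $Q-d_u$, since $d_u$ has just been delivered.

The net load carried into $S$ is $2d(S)$. An edge $\{u,v\}$ with $u\in S$ and $v\notin U$ contributes at most $(Q-2d_v)\bar x_{uv}$ to it, because each inward move carries at most $Q-d_v$ and each outward move carries at least $d_v$.

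The remaining edges of $\delta(S)$ join $S$ to $I'$. These facilities send out at most $2\sum_{i\in I'}b_iz_i$ in total. For each $j\in J\setminus S$, at least $d_j\,\bar x(I':\{j\})$ of this amount leaves on moves to $j$, and so not on moves from $I'$ to $S$. Consequently,

$$2d(S)\ \le\ Q\,\bar x(S:V\setminus U)-2\sum_{j\in J\setminus S}d_j\,\bar x(S:\{j\})+2\sum_{i\in I'}b_iz_i-\sum_{j\in J\setminus S}d_j\,\bar x(I':\{j\}).$$

Rearranging and dividing by $Q$ gives (4). □
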